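# Asymptotics of the offset of support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

A support vector machine with a Gaussian or Matérn kernel labels all remote points by the sign of its offset. We ask what this offset converges to. For the Gaussian kernel and noisy concentric classes, it almost surely oscillates between values of order $\pm\lambda_n^{-1/2}$, up to logarithmic factors, even when the classifier is consistent. Hence the bound on the offset used in consistency proofs has the optimal exponent. For Matérn kernels, and one class enclosed by the other, the offset converges to an explicit geometric quantity that does not involve the class probabilities.

MSC Classification: 68T10, 62G20

Key Words: Support vector machines, Offset, Regularization, Gaussian kernel, Matérn kernel, Magnitude

## I Introduction

Let $X\subset\mathbb R^d$ be compact, $Y:=\{-1,1\}$, and let $T$ consist of the first $n$ terms of an i.i.d. sequence $(x_i,y_i)$ with law $P$ on $X\times Y$. Let $k$ be a kernel on $\mathbb R^d$ with $k(x,x)=1$ and reproducing kernel Hilbert space $H$, and let $L(y,t):=\max\{0,1-yt\}$. The L1-SVM computes a solution $(f_{T,\lambda},b_{T,\lambda})$ of

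$$\min_{f\in H,\ b\in\mathbb R}\ \lambda\|f\|^2+\frac1n\sum_{i=1}^nL\big(y_i,f(x_i)+b\big)\tag{1}$$

and predicts the sign of $f_{T,\lambda}+b_{T,\lambda}$. Steinwart [1] proved strong universal consistency for universal kernels when $\lambda_n\to0$ and $n\lambda_n^2/\log n\to\infty$. For the Gaussian kernel, the latter condition can be weakened to $n\lambda_n^{1+\delta}\to\infty$ for some $\delta>0$.

The unpenalized offset $b$ needs separate treatment in [1]. It is unstable, and it is controlled by the high probability bound

$$|b_{T,\lambda}|\le c+\sqrt{2/\lambda}\tag{2}$$

of [1, Lemma IV.3]. This looks wasteful, since the function being estimated takes only the values $\pm1$. The offset also has a meaning of its own. For the usual radial kernels $f_{T,\lambda}$ vanishes at infinity, so the sign of $b_{T,\lambda}$ is the label of every point sufficiently far from the data. Consistency says nothing about this label, because $H$ can imitate any constant on $X$. We therefore ask:

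*Does the offset of a consistent SVM converge, and if so, what does it estimate?*

The following examples illustrate our answers.

**Example I.1** Let $x$ be uniform on a ball of radius $R$. Assign the label $-1$ inside a concentric ball of radius $r<R$ and the label $1$ outside it, and flip each label with a fixed probability in $(0,1/2)$. Use a Gaussian kernel of any fixed width and $\lambda_n=cn^{-\gamma}$ with $\gamma>0$. By Theorem III.2 there is a $C$ such that, almost surely, each of the inequalities

$$b_{T,\lambda_n}\ge\lambda_n^{-1/2}(\log n)^{-C},\qquad b_{T,\lambda_n}\le-\lambda_n^{-1/2}(\log n)^{-C}$$

holds infinitely often. Thus (2) is optimal up to logarithms for one fixed distribution, and the label of remote points never settles. This covers the universally consistent choices $\gamma<1$ as well as a fixed cost parameter, which is $\gamma=1$.

**Example I.2** Take the same distribution in $\mathbb R^3$, the kernel $e^{-\|x-x'\|}$, and a null sequence with $n\lambda_n^2/\log n\to\infty$. Theorem III.3 and [12, Thm. 2] give, whatever the noise level,

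$$b_{T,\lambda_n}\to1-\frac{2r^3}{R^3+6R^2+12R+6}\qquad\text{almost surely.}$$

**Example I.3** Divergence also occurs without symmetry. Consider the Gaussian kernel with the least squares or logistic loss, and any marginal whose support has an interior point. For a generic conditional probability, every real number is a limit point of the infinite-sample offsets (Theorem III.4).

We know of no earlier result on the limit of the offset for a fixed distribution. Later error analyses [2], [3] use upper bounds of the form $|b|\le1+\|f\|_\infty$. Optimality conditions are treated in [4], and the effect of omitting the offset in [5]. Existing asymptotics concern a fixed sample with extreme parameters [6], [7] or growing dimension [8]. In those regimes the offset can be governed by the class proportions, in contrast to the examples above. The related problem of estimating the constant mean of a Gaussian process is studied in [9].

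Here is the idea behind Example I.1. We expand the solution in a power series. The number of sign changes of the residual cuts off its coefficients from above, and the number of its critical points cuts them off from below. The two numbers differ by at most three, so that in the limit only a quadratic polynomial remains free. This rigidity prevents the solution from touching the outer margin tangentially. New margin crossings must therefore enter through the boundary of $X$, one at a time. At each entry the offset is large, and its sign alternates.

Zero counting is a classical tool of $L_1$-approximation [13]. For Matérn kernels we use the equilibrium potential from the theory of magnitude [11], [12] and an iteration of Caccioppoli type. The category argument behind Example I.3 is the usual one for universal families [14].

Section II fixes notation, Section III states the results, and Section IV proves them. The appendix collects facts about polynomials.

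## II Preliminaries

The letters $c,C$ denote positive constants that are independent of $\lambda$ and $n$ and may change from line to line. We write $\mathcal R_P(g):=\mathbb E_PL(y,g(x))$, and $\mathcal R_T$, $\mathbb E_T$ for the empirical versions. Let $(f_\lambda,b_\lambda)$ minimize

$$J_P(f,b):=\lambda\|f\|^2+\mathcal R_P(f+b),$$

and put $g_\lambda:=f_\lambda+b_\lambda$. A minimizer exists if both labels have positive probability [1, proof of Lemma III.2]. The function $f_\lambda$ is unique, and $\|f_\lambda\|\le\lambda^{-1/2}$. Our results hold for every choice of optimal offsets.

By subdifferential calculus (cf. [4]) there is a measurable $\varphi:X\times Y\to[-1,1]$ with

$$-\varphi(x,y)\in\partial L(y,g_\lambda(x)),\qquad2\lambda f_\lambda=\mathbb E_P\,\varphi\,k(x,\cdot),\qquad\mathbb E_P\,\varphi=0.\tag{3}$$

The same holds for empirical measures. Monotonicity of $\partial L$ yields $\langle\lambda f_\lambda-\lambda'f_{\lambda'},f_\lambda-f_{\lambda'}\rangle\le0$, and hence

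$$\|f_\lambda-f_{\lambda'}\|\le|1-\lambda'/\lambda|\,\|f_{\lambda'}\|.\tag{4}$$

Suppose now that $P(dx,\{y\})=p_y(x)\,dx$. Put

$$f^*:=\operatorname{sign}(p_1-p_{-1}),\qquad\rho:=\min\{p_1,\,p_{-1},\,|p_1-p_{-1}|\},\qquad h:=\sum_{y}\varphi(\cdot,y)p_y.$$

Then (3) and the slopes of the hinge loss give

$$2\lambda f_\lambda=\int_Xh(x)k(x,\cdot)\,dx,\quad\int_Xh=0,\quad|h|\le p_1+p_{-1},\quad h\,(f^*-g_\lambda)\ge\rho\,|f^*-g_\lambda|.\tag{5}$$

**Definition II.1** $P$ is *concentric* if $X=\{\|x\|\le R\}$, both $p_y$ are radial, there is an $r\in(0,R)$ with $f^*(x)=\operatorname{sign}(\|x\|-r)$, and $\int_X\rho^{-\tau}<\infty$ for some $\tau>0$.

**Definition II.2** $P$ is *enclosed* if $X$ is the closure of its interior $X^\circ$, $p_1\ne p_{-1}$ a.e., and there are $c>0$ and a compact $E\subset X^\circ$ with $p_{\pm1}\ge c$ on $X$ and $p_1-p_{-1}\ge c$ on $X\setminus E$.

No smoothness of the densities is assumed. Example I.1 satisfies both definitions. So do two centered isotropic normal classes of different variances, truncated to a ball in whose interior their weighted densities cross, if the wider class has label $1$.

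The *Gaussian kernel* is $\exp(-\sigma^2\|x-x'\|^2)$. Its space $H$ consists of entire functions, and $|f|\le C\|f\|$ on each bounded subset of $\mathbb C^d$ [10].

The *Matérn kernel* of real order $s>d/2$ has $H=W_2^s(\mathbb R^d)$ with

$$\langle f,v\rangle=(\Lambda f,v)_{L_2},\qquad\Lambda:=I_k^{-1}(1-\sigma^{-2}\Delta)^s,\qquad I_k:=\int k(0,x)\,dx.$$

The order $s=(d+1)/2$ gives $e^{-\sigma\|x-x'\|}$. Let $e_X\in H$ be the function of least norm that equals $1$ on $X$. Since $\Lambda$ is pseudolocal, the distribution $w_X:=\Lambda e_X$ is a smooth function on $X^\circ$. For integer $s$ it equals $1/I_k$ there. For the kernel $e^{-\|x-x'\|}$, the number $\|e_X\|^2$ is Leinster's magnitude of $X$ [11].

All these kernels are universal, that is, $H$ is dense in $C(X)$.

## III Results

### III.A Oscillation for Gaussian kernels

Put

$$\ell(\lambda):=\frac{\log(1/\lambda)}{2\log\log(1/\lambda)},\qquad c_d:=\frac d2\sqrt{\Gamma(d/2)}.$$

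Our main result determines the amplitude of the offset, relative to $\|f_\lambda\|$, within a factor $\sqrt3$.

**Theorem III.1** *Let $k$ be Gaussian and $P$ concentric. Then for all small $\lambda$,*

$$\lambda^{-1/2}\big(\log(1/\lambda)\big)^{-C}\le\|f_\lambda\|\le\lambda^{-1/2},\tag{6}$$

*and for both choices of the sign,*

$$c_d\ \le\ \limsup_{\lambda\to0}\ \frac{\pm\,b_\lambda\,\ell(\lambda)^{(d+2)/4}}{\|f_\lambda\|}\ \le\ \sqrt3\,c_d.\tag{7}$$

The constants in (7) depend neither on $P$ nor on the kernel width. The oscillation persists under sampling:

**Theorem III.2** *Let $k$ be Gaussian, $P$ concentric and $\lambda_n=cn^{-\gamma}$ with $c,\gamma>0$. Then almost surely (6) and (7) hold for $(f_{T,\lambda_n},b_{T,\lambda_n})$ as $n\to\infty$.*

### III.B Convergence for Matérn kernels

The next theorem needs no symmetry, and no regularity of the decision boundary.

**Theorem III.3** *Let $k$ be a Matérn kernel and $P$ enclosed. Then*

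$$\lim_{\lambda\to0}b_\lambda=1-\frac2{\|e_X\|^2}\int_{\{f^*=-1\}}w_X(x)\,dx.$$

*If $\lambda_n\to0$ and $n\lambda_n^2/\log n\to\infty$, then $b_{T,\lambda_n}$ converges almost surely to the same limit.*

For integer $s$ the offset therefore estimates an affine function of the *volume* of the enclosed Bayes region.

### III.C Generic divergence for smooth losses

One cannot expect divergence for every $P$. For example, $b_\lambda=0$ is optimal whenever $P$ is invariant under $(x,y)\mapsto(-x,-y)$. For the hinge loss we prove divergence only for concentric $P$. For two other losses considered in [1] it is generic, at least in the infinite-sample problem:

**Theorem III.4** *Let $k$ be Gaussian, $L(y,t)=(1-yt)^2$ or $\log(1+e^{-yt})$, and $\lambda_n\to0$. Fix a marginal $\mu$ on $X$ whose support has an interior point in $\mathbb R^d$. Then for all $\eta=P(1|\cdot)$ in a dense $G_\delta$-subset of $\{\eta\in C(X):0<\eta<1\}$, every real number is a limit point of $(b_{\lambda_n})$.*

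## IV Proofs

Until the end of the proof of Theorem III.2, $k$ is Gaussian and $P$ is concentric. We often omit the index $\lambda$. By uniqueness $f$ is radial, so we regard $f,g,f^*$ as functions of $u=\sigma^2\|x\|^2$. Put

$$V:=\sigma^2R^2,\qquad\theta:=\sigma^2r^2,\qquad a:=\frac d2,\qquad\omega_m:=\frac{\Gamma(m+a)}{\Gamma(a)\,m!}.$$

With $\kappa:=\max\{a,1/a\}$ we have

$$\frac{\omega_m}{m^{a-1}}\to\frac1{\Gamma(a)},\qquad\frac{\omega_m}{\omega_{m'}}\le\kappa^{|m-m'|},\qquad\sum_{i<m}\omega_i=\frac{m\,\omega_m}a.\tag{8}$$

Let $\nu$ be the image of $(2\lambda)^{-1}e^{-\sigma^2\|x\|^2}h(x)\,dx$ under $x\mapsto\sigma^2\|x\|^2$, and define $\beta_m$ by

$$\int v^m\,d\nu(v)=m!\,\omega_m\beta_m.$$

The spherical mean of $k$ is $e^{-u-v}\sum_m(uv)^m/(m!^2\omega_m)$. Thus (5) gives

$$f(u)=e^{-u}\sum_m\beta_m\frac{u^m}{m!},\qquad\|f\|^2=\sum_m\omega_m\beta_m^2,\qquad\sum_m\omega_m\beta_m=0.\tag{9}$$

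**Lemma IV.1** *On each nondegenerate interval in $[0,V]\setminus\{\theta\}$, the function $f^*-g_\lambda$ changes sign for all sufficiently small $\lambda$. Moreover, for small $\lambda$ the offset is unique and $\lambda\mapsto(f_\lambda,b_\lambda)$ is continuous.*

**Proof:** For $v\in H$ we have $|\int vh|\le2\sqrt\lambda\,\|v\|$. Since $H$ is dense in $L_1(P_X)$ and $|h|\le p_1+p_{-1}$, it follows that $\int_Sh\to0$ for every measurable $S$. On the other hand, if $f^*-g$ has a constant nonzero sign a.e. on $S$, then $|\int_Sh|\ge\int_S\rho$.

Applied to the two Bayes regions, this shows that $g$ is nonconstant for small $\lambda$. Then $g\ne f^*$ a.e. by analyticity, and taking a spherical shell for $S$ proves the first assertion. In particular, $g$ attains both values $\pm1$.

Suppose $b<b'$ are both optimal, with corresponding $\varphi,\varphi'$ in (3). Then $\varphi\ge\varphi'$, with strict inequality for $y=1$ on the nonempty open set $\{f+b<1<f+b'\}$. This contradicts $\mathbb E_P\varphi=\mathbb E_P\varphi'$. Continuity follows from (4), the bound $|b|\le\|f\|$, and uniqueness. ■

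For small $\lambda$ we use the following notation.

- $t_1<\dots<t_N$ are the points of $(0,V)$ where $f^*-g$ changes sign, possibly including $\theta$. We put $q(u):=\prod_i(u-t_i)$ and let $\varepsilon$ be the sign of $f^*-g$ just to the left of $V$. By (5), $\varepsilon q\,d\nu\ge0$.
- $\xi_1,\dots,\xi_K$ are the zeros of $g'$ in $[0,V]$, with multiplicity. We put $W(u):=\prod_i(u-\xi_i)$ and let $\varepsilon'$ be the sign of $g'$ just to the right of $V$.
- $A:=\max_m|\beta_m|>0$ and $G(u):=e^ug'(u)=\sum_m(\beta_{m+1}-\beta_m)u^m/m!$.

By Rolle's theorem, $(t_i,t_{i+1})$ contains a zero of $g'$ unless $\theta\in[t_i,t_{i+1}]$. So we can choose $N-3$ zeros of $g'$ lying in distinct intervals of this form. We call them *interlacing*. In particular $N\le K+3$, and $N,K\to\infty$ by Lemma IV.1.

**Lemma IV.2** *The following hold as $\lambda\to0$.*

1. *Eventually $K\le N-1$, and equality implies $\varepsilon=\varepsilon'$.*
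2. *Eventually $c\,\omega_KA^2\le\|f\|^2\le C\omega_KA^2$.*
3. *The number $\Theta:=bK^{(d+2)/4}/\|f\|$ satisfies $|\Theta|\le\sqrt3\,c_d+o(1)$. For those $\lambda$ with $N\le K+2$ and $\varepsilon=\varepsilon'$, we have $\varepsilon\Theta\ge c_d-o(1)$.*

**Proof:** It suffices to show that every null sequence of parameters has a subsequence along which the assertions hold.

*Step 1: localization.* Let $Q$ be monic of degree $m$ with all zeros in $[0,V]$. Let $S_i\le\binom miV^i$ be the elementary symmetric functions of these zeros. Then

$$\frac{\int Q\,d\nu}{m!\,\omega_mA}=\sum_{i=0}^m(-1)^i\,\frac{S_i\,(m-i)!}{m!}\,\frac{\omega_{m-i}}{\omega_m}\,\frac{\beta_{m-i}}A,\tag{10}$$

and the $i$-th term has modulus at most $(\kappa V)^i/i!$.

For $m\ge N$, Newton's interpolation formula reads

$$v^m=\sum_{j=0}^Nc_j\prod_{i\le j}(v-t_i),\qquad0\le c_j\le\binom mjV^{m-j},$$

where only $c_N$ depends on $v$. Since $q\,d\nu$ has constant sign, $|\int c_Nq\,d\nu|\le\binom mNV^{m-N}|\int q\,d\nu|$. Integrating and using (10) and (8), we obtain

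$$|\beta_m|\le Ae^{\kappa V}\sum_{i\ge m-N}\frac{(\kappa V)^i}{i!}\qquad(m\ge N).\tag{11}$$

Next, $|G^{(K)}|\le2Ae^V$ on $[0,V]$, and $G^{(m)}$ has at least $K-m$ zeros there. Fact (A1) of the appendix gives

$$|\beta_{m+1}-\beta_m|\le\sup_{[0,V]}|G^{(m)}|\le2Ae^V\frac{V^{K-m}}{(K-m)!}\qquad(m\le K).\tag{12}$$

Define

$$\hat\beta_j:=\begin{cases}\beta_{K+j}/A,&j\ge0,\\(\beta_{K+j}-\beta_0)/A,&-K\le j<0,\\0,&j<-K.\end{cases}$$

From (11), (12) and $N\le K+3$ we get $|\hat\beta_j|\le C^{|j|+1}/|j|!$ for all $j\in\mathbb Z$.

*Step 2: passage to the limit.* Along a subsequence, $\hat\beta_j\to B_j$ for all $j$. The function $B(z):=\sum_jB_jz^j$ is holomorphic on $\mathbb C\setminus\{0\}$. The last identities in (8) and (9) give

$$-\beta_0=\frac{aA}K\sum_{j\ge-K}\frac{\omega_{K+j}}{\omega_K}\hat\beta_j=\frac{aA}K\big(B(1)+o(1)\big).\tag{13}$$

In particular $\beta_0/A\to0$. Hence $\beta_{K+j}/A\to B_j$ for every $j$, and $\max_j|\hat\beta_j|\to1$. The uniform tail bound implies $B\not\equiv0$. By (11), $N-K$ is therefore bounded below.

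Passing to a further subsequence, we may assume that $D:=N-K\le3$, $\varepsilon$ and $\varepsilon'$ are constant, and that the mean of the $t_i$ tends to some $t$. By interlacing, $\sum t_i-\sum\xi_i=O(1)$, so the mean of the $\xi_i$ also tends to $t$.

Since $g$ has a zero in $[0,V]$, (12) with $m=0$ gives $g(0)=o(A/K)$. Moreover, $b=g(0)-\beta_0$ and $\beta_0^2\sum_{m<K}\omega_m=O(\omega_KA^2/K)$. Thus (9) and (13) yield

$$b=\frac{aA}K\big(B(1)+o(1)\big),\qquad\|f\|^2=\omega_KA^2\Big(\sum_jB_j^2+o(1)\Big).\tag{14}$$

This proves the second assertion.

*Step 3: behavior of $B$ at infinity.* Write $[z^j]$ for the $j$-th Laurent coefficient. Apply (10) to $Q(v)=v^jq(v)$ with fixed $j\ge0$. By (A2) and dominated convergence,

$$\frac{\int v^jq\,d\nu}{(N+j)!\,\omega_{N+j}A}\to[z^{D+j}]\,e^{-tz}B(z).$$

We have $|\int v^jq\,d\nu|\le V^j|\int q\,d\nu|=O(N!\,\omega_NA)$, so the limit vanishes for $j\ge1$. Consequently

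$$e^{-tz}B(z)=\alpha z^D+O(z^{D-1})\quad(z\to\infty),\qquad\text{where }\varepsilon\alpha\ge0.\tag{15}$$

*Step 4: behavior of $B$ at zero.* Let $m=K+j$ with $j$ fixed, and take nodes $u_0,\dots,u_m\in[0,V]$ whose mean tends to $t$. Take divided differences term by term in the series of $G$. By (A1), (A2) and dominated convergence,

$$\frac{m!}A\,G[u_0,\dots,u_m]\to\sum_{i\ge0}\frac{t^i}{i!}\big(B_{j+i+1}-B_{j+i}\big)=[z^{j+1}]\,(1-z)e^{t/z}B(z).$$

For $j<0$ we choose the nodes among the $\xi_i$, and the divided difference vanishes. For $j=0$ we choose $\xi_1,\dots,\xi_K,V$. The divided difference is then $\lim_{u\downarrow V}G(u)/W(u)$, which has sign $\varepsilon'$. Hence

$$e^{t/z}B(z)=\alpha'z+O(z^2)\quad(z\to0),\qquad\text{where }\varepsilon'\alpha'\ge0.\tag{16}$$

*Step 5: conclusion.* Put

$$U(z):=z^{-1}e^{t/z-tz}B(z).$$

By (16), $U$ is entire. By (15) and Liouville's theorem, it is a nonzero polynomial of degree at most $D-1\le2$, with $U(0)=\alpha'$ and $[z^{D-1}]U=\alpha$. Thus $D\ge1$. If $D=1$, then $\alpha=\alpha'\ne0$ and so $\varepsilon=\varepsilon'$. This is the first assertion.

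We have $U(1)=B(1)$, and $|U|=|B|$ on the unit circle. Let $\|U\|_2$ be the Euclidean norm of the coefficients of $U$. Parseval's identity, (8) and (14) give

$$\Theta\to c_d\,\frac{U(1)}{\|U\|_2}.$$

Clearly $|U(1)|\le\sqrt3\,\|U\|_2$. If $D\le2$ and $\varepsilon=\varepsilon'$, all coefficients of $\varepsilon U$ are nonnegative, and hence $\varepsilon U(1)\ge\|U\|_2$. ■

**Lemma IV.3** *We have $K/\ell(\lambda)\to1$, and (6) holds.*

**Proof:** Supremum norms are taken over $[0,V]$. Since $q\,d\nu$ has constant sign and $|h|\ge\rho$ a.e., (A4) and (10) give

$$c\,N^{-C}\lambda^{-1}\|q\|_\infty\le\Big|\int q\,d\nu\Big|\le e^{\kappa V}N!\,\omega_NA.\tag{17}$$

Since $g$ attains the values $\pm1$, (A1) gives

$$2/V\le\|G\|_\infty\le2Ae^V\|W\|_\infty/K!.\tag{18}$$

To compare $W$ with $q$, fix $u\in[0,V]$. To an interlacing zero $\xi\in(t_i,t_{i+1})$ assign $t_i$ if $\xi\le u$, and $t_{i+1}$ otherwise. The assigned points are distinct, and each is at least as far from $u$ as its $\xi$. By Lemma IV.2, $W$ has at most two further zeros. Hence $|W(u)|\le C|\tilde q(u)|$, where $\tilde q$ is $q$ with three linear factors removed. Now (A3) gives $\|W\|_\infty\le CN^6\|q\|_\infty$.

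Combining this with (17), (18) and $K<N\le K+3$, we find $A^2\ge K^{-C}/\lambda$. Since $\|f\|^2\le1/\lambda$, Lemma IV.2 shows that both $A$ and $\|f\|$ are of the form $\lambda^{-1/2}K^{O(1)}$.

Finally, insert $\|q\|_\infty\ge(V/4)^N$ in (17) and $\|W\|_\infty\le V^K$ in (18). This yields $\log K!=\frac12\log(1/\lambda)+O(K)$, and both assertions follow. ■

**Lemma IV.4** *For all small $\lambda$, we have $g(\theta)\ne1$, and all zeros of $g-1$ in $[\theta,V]$ are simple. If moreover $g(V)=1$, then $N\le K+2$ and $\varepsilon=\varepsilon'=\operatorname{sign}g'(V)$.*

**Proof:** Call the zeros of $g+1$ in $[0,\theta]$ and those of $g-1$ in $[\theta,V]$ *contacts*. Both groups are nonempty. Let $M$ be the number of contacts with multiplicity, and let $u^*$ be the largest one. Rolle's theorem, applied within each group, gives $M-2$ zeros of $g'$ in $[0,u^*]$, none of them strictly between the two groups. Every $t_i\ne\theta$ is a contact of odd order. Put $\iota:=1$ if $V$ is a contact of odd order, and $\iota:=0$ otherwise.

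Suppose the first assertion fails. Then one of three cases occurs.

- Some contact is multiple. Then at most $M-2$ distinct contacts have odd order, so $N\le M-1-\iota$.
- $g(\theta)=1$ and $g'(\theta)>0$. Then $\theta$ is a contact but not a sign change, so again $N\le M-1-\iota$.
- $g(\theta)=1$ and $g'(\theta)<0$. Then $N\le M-\iota$. Also $g>1$ just to the left of $\theta$, so $g'$ has an additional zero between the two groups.

In each case $g'$ has at least $N-1+\iota$ zeros in $[0,u^*]$. Lemma IV.2 then forces $\iota=0$, $K=N-1$ and $\varepsilon=\varepsilon'$, and $g'$ has no zero in $(u^*,V]$. Either $u^*<V$, or $V$ is a contact of even order. In both situations $g-1$ has sign $\varepsilon'$ just to the left of $V$. This means $\varepsilon=-\varepsilon'$, a contradiction.

If $g(V)=1$, then $V$ is a simple contact and is not among the $t_i$. Hence $N\le M\le K+2$, and both signs equal that of $g'(V)$. ■

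**Proof of Theorem III.1:** By Lemmas IV.2 and IV.3, only the lower bound in (7) remains. Choose $\lambda_0$ such that the solution is continuous and Lemma IV.4 applies on $(0,\lambda_0]$. On this interval $g_\lambda(\theta)-1$ has a constant sign $\varsigma$.

Let $Z(\lambda)$ be the number of zeros of $g_\lambda-1$ in $[\theta,V]$. These zeros are simple and differ from $\theta$, and $\lambda\mapsto g_\lambda$ is continuous into $C^1[\theta,V]$. Therefore $Z$ is constant near any $\lambda$ with $g_\lambda(V)\ne1$. Near a $\lambda$ with $g_\lambda(V)=1$, it takes only the values $Z(\lambda)$ and $Z(\lambda)-1$. In particular, $Z$ is upper semicontinuous and locally bounded. By Lemma IV.1, $Z(\lambda)\to\infty$ as $\lambda\to0$.

For an integer $j>Z(\lambda_0)$, let $\lambda^{(j)}$ be the largest $\lambda\le\lambda_0$ with $Z(\lambda)\ge j$. Then $\lambda^{(j)}\to0$. At $\lambda^{(j)}$ we must have $g(V)=1$ and $Z=j$, so $g'(V)$ has sign $(-1)^j\varsigma$. Lemmas IV.4 and IV.2 give

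$$(-1)^j\varsigma\,\Theta\ge c_d-o(1)\qquad\text{at }\lambda=\lambda^{(j)}.$$

By Lemma IV.3, $K$ may be replaced by $\ell(\lambda)$ in the definition of $\Theta$. ■

**Proof of Theorem III.2:** Let $\lambda=\lambda_n$ and $\mathcal S:=\{(f,b):J_P(f,b)\le2\}$. On $\mathcal S$ we have $\|f\|\le\sqrt{2/\lambda}$ and $\int\rho|f+b|\le\mathcal R_P(f+b)\le2$.

By Cauchy's estimates, the Taylor polynomial of $f$ of degree $m$ approximates $f$ on $X$ within $C2^{-m}\|f\|$. So $f+b$ lies within $1/n$ of a polynomial of degree $O(\log n)$. By (A4), this polynomial is bounded on $X$ by $(\log n)^C$. The set of all such polynomials has a $1/n$-net of size $\exp((\log n)^C)$. Hoeffding's inequality and the Borel–Cantelli lemma show that almost surely, for all large $n$,

$$\sup_{\mathcal S}|J_T-J_P|\le n^{-1/3}.$$

On the segment from $(f_\lambda,b_\lambda)$ to $(f_{T,\lambda},b_{T,\lambda})$, convexity gives $J_T\le J_T(f_\lambda,b_\lambda)$. The points of this segment that lie in $\mathcal S$ thus satisfy $J_P\le\min J_P+2n^{-1/3}<2$. By connectedness the whole segment lies in $\mathcal S$. Strong convexity in $f$ now yields

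$$\lambda\|f_{T,\lambda}-f_\lambda\|^2\le2n^{-1/3}.$$

Also, if $\lambda_{n+1}<\lambda^{(j)}\le\lambda_n$, then (4) gives $\|f_{\lambda^{(j)}}-f_{\lambda_n}\|\le Cn^{-1}\lambda_n^{-1/2}$.

Any two pairs with $\int\rho|f+b|\le2$ satisfy $|b-b'|\le\|f-f'\|+C$. Hence, in both comparisons, functions and offsets differ by $O(n^{-\delta}\lambda_n^{-1/2})$ with $\delta:=\min\{1/6,\gamma/2\}$. By (6) this is $o\big(\|f_{\lambda_n}\|\,\ell(\lambda_n)^{-(d+2)/4}\big)$, so (6) and (7) carry over. ■

The next lemma shows that the instability of the offset does not affect $f$. It adapts the argument of [1, Lemma III.21], which is credited there to Zhang, by first rebalancing the offset.

**Lemma IV.5** *With $\varphi$ as in (3), every training set satisfies*

$$2\lambda\|f_{T,\lambda}-f_\lambda\|\le\|(\mathbb E_T-\mathbb E_P)\varphi\,k(x,\cdot)\|+|\mathbb E_T\varphi|.$$

**Proof:** Assume $\mathbb E_T\varphi\ge0$; the other case is symmetric. Consider all $b'\ge b_\lambda$ and all $\varphi'_i\le\varphi(x_i,y_i)$ with $-\varphi'_i\in\partial L(y_i,f_\lambda(x_i)+b')$. The resulting values of $\mathbb E_T\varphi'$ form an interval that contains $\mathbb E_T\varphi$ and a nonpositive number. Choose $b',\varphi'$ with $\mathbb E_T\varphi'=0$. Then $\mathbb E_T|\varphi-\varphi'|=\mathbb E_T\varphi$.

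Let $\varphi_T$ be given by (3) for the empirical solution, and put $\Delta f:=f_{T,\lambda}-f_\lambda$. By monotonicity,

$$\mathbb E_T(\varphi_T-\varphi')(\Delta f+b_{T,\lambda}-b')\le0.$$

The offsets drop out, since $\varphi_T$ and $\varphi'$ have mean zero. So $\langle2\lambda f_{T,\lambda}-\mathbb E_T\varphi'k(x,\cdot),\Delta f\rangle\le0$, and therefore $2\lambda\|\Delta f\|\le\|\mathbb E_T\varphi'k(x,\cdot)-2\lambda f_\lambda\|$. The triangle inequality and (3) complete the proof. ■

**Proof of Theorem III.3:** *Step 1: a formula for the offset.* By universality, $\mathcal R_P(g_\lambda)\to\mathcal R_P(f^*)$, see [1, Prop. III.3]. The difference dominates both $\int\rho|g-f^*|$ and $c\int_X(|g|-1)_+$. Hence $g_\lambda\to f^*$ in $L_1(X)$. In particular $|b|\le C+\|f\|$.

Put $v:=f+(b-1)e_X$, so that $v=g-1$ on $X$. By (5) we have $\langle f,e_X\rangle=0$, and thus

$$(b-1)\|e_X\|^2=\langle v,e_X\rangle.\tag{19}$$

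The function $e_X$ is orthogonal to all elements of $H$ that vanish on $X$. So it lies in the closure of the functions $\int_X\psi(x)k(x,\cdot)\,dx$ with $\psi$ bounded. Therefore, for each $\delta>0$,

$$|\langle F,e_X\rangle|\le\delta\|F\|+C_\delta\|F\|_{L_1(X)}\qquad(F\in H).\tag{20}$$

*Step 2: the energy near the boundary stays bounded.* Let $\zeta_0:=1$. For $j\ge1$ choose smooth $\zeta_j:\mathbb R^d\to[0,1]$ such that $\zeta_j=0$ near $E$, the function $1-\zeta_j$ has compact support in $X^\circ$, and $\zeta_{j-1}=1$ near $\operatorname{supp}\zeta_j$. Define

$$\mathcal E_j:=\|\zeta_jv\|^2+\lambda^{-1}\int_X\zeta_j^2|v|.$$

Then $\mathcal E_0=O(1/\lambda)$. We claim that

$$\mathcal E_j\le C_j\big(1+\lambda^{1/(4s)}\mathcal E_{j-1}\big).\tag{21}$$

Write $\zeta:=\zeta_j$. For $i=1,2$ we have $\langle(1-\zeta^i)v,e_X\rangle=\int(1-\zeta^i)vw_X=O(1)$. So both $(b-1)\|e_X\|^2$ and $\langle\zeta^2v,e_X\rangle$ equal $\langle\zeta v,e_X\rangle+O(1)$. By (5), $2\lambda\langle f,\zeta^2v\rangle\le-c\int_X\zeta^2|v|$. Using (20) we obtain

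$$\langle v,\zeta^2v\rangle+\frac c{2\lambda}\int_X\zeta^2|v|\le(b-1)\langle e_X,\zeta^2v\rangle\le\tfrac14\|\zeta v\|^2+C.\tag{22}$$

Next, $\langle v,\zeta^2v\rangle-\|\zeta v\|^2=(\Xi v,v)_{L_2}$, where $\Xi:=\zeta(\zeta\Lambda-\Lambda\zeta)$. We use two standard facts [15, Ch. VI]. The operator $\Xi$ has order $2s-1$, so it maps $W_2^{s-1}$ boundedly into $W_2^{-s}$. The convolution kernel $\Lambda(x-x')$ is smooth and rapidly decreasing off the diagonal.

Choose $\chi\in C_c^\infty(X^\circ)$ with $\chi=1$ near $\operatorname{supp}\nabla\zeta$ and $\zeta_{j-1}=1$ on $\operatorname{supp}\chi$. The kernel of $\Xi-\chi\Xi\chi$ is

$$\big(1-\chi(x)\chi(x')\big)\,\zeta(x)\,\big(\zeta(x)-\zeta(x')\big)\,\Lambda(x-x').$$

It vanishes when $\|x-x'\|$ is small, and also when $x,x'\notin X$. Since $\|v\|_{L_1(X)}\le C$ and $\|v\|_{L_2(\mathbb R^d\setminus X)}\le C\|\zeta v\|$, we get

$$|(\Xi v,v)_{L_2}|\le C\|\chi v\|\,\|\chi v\|_{W_2^{s-1}}+C(1+\|\zeta v\|).\tag{23}$$

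Here $\|\chi v\|\le C\mathcal E_{j-1}^{1/2}$. Because $s>d/2$, we also have

$$\|\chi v\|_{W_2^{-s}}\le C\|\chi v\|_{L_1}\le C\min\{1,\lambda\mathcal E_{j-1}\}\le C(\lambda\mathcal E_{j-1})^{1/2}.$$

Interpolating between the orders $s$ and $-s$ with weight $1/(2s)$, we bound the first term on the right of (23) by $C\lambda^{1/(4s)}\mathcal E_{j-1}$. Together with (22) this proves (21).

*Step 3: the limit.* Fix $j\ge4s$ and put $\zeta:=\zeta_j$. By (21), $\|\zeta v\|$ is bounded. Since $\zeta v\to0$ in $L_1(X)$, (20) gives $\langle\zeta v,e_X\rangle\to0$. By (19),

$$(b-1)\|e_X\|^2=\int(1-\zeta)\,v\,w_X+o(1)\to-2\int_{\{f^*=-1\}}w_X.$$

*Step 4: sampling.* By Hoeffding's inequality in Hilbert spaces [16], the right side in Lemma IV.5 is almost surely $O(\sqrt{\log n/n})$. Hence $\|f_{T,\lambda_n}-f_{\lambda_n}\|\to0$.

Fix $t\ne0$. The loss differences caused by a shift $t$ are bounded by $|t|$. Hoeffding's inequality and $g_{\lambda_n}\to f^*$ therefore give, almost surely,

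$$\mathcal R_T(f_{T,\lambda_n}+b_{\lambda_n}+t)-\mathcal R_T(f_{T,\lambda_n}+b_{\lambda_n})\to\mathcal R_P(f^*+t)-\mathcal R_P(f^*)>0.$$

Apply this to $t=\pm1/m$ for $m\in\mathbb N$. Convexity in $t$ shows that $b_{T,\lambda_n}-b_{\lambda_n}\to0$. ■

**Proof of Theorem III.4:** The derivative of $\eta L(1,t)+(1-\eta)L(-1,t)$ is $c_L(\psi(t)-\eta)$. Here $c_L=4$ and $\psi(t)=(1+t)/2$ for least squares, while $c_L=1$ and $\psi(t)=1/(1+e^{-t})$ for the logistic loss.

For fixed $\lambda$ the solution is unique by strict convexity. It is bounded locally uniformly in $\eta$, and weak limits of solutions are solutions. So $b_\lambda$ depends continuously on $\eta$. By Baire's theorem it suffices to show, for every open interval $I$ with rational endpoints and every $m$, that the open set

$$\{\eta:\ b_{\lambda_n}\in I\text{ for some }n\ge m\}$$

is dense.

The functions $F_\phi:=\int\phi(x)k(x,\cdot)\,d\mu(x)$ with $\phi\in C(X)$ and $\int\phi\,d\mu=0$ are dense in $H$. Indeed, a function orthogonal to all of them is constant on $\operatorname{supp}\mu$. It is then constant on $\mathbb R^d$ by analyticity, and it vanishes at infinity.

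Given $\eta_0$ and $b\in I$, universality thus provides a $\phi$ for which $\psi(F_\phi+b)$ is arbitrarily close to $\eta_0$ in $C(X)$. For large $n$ the same is true of

$$\eta:=\psi(F_\phi+b)+2\lambda_n\phi/c_L.$$

For this $\eta$ the gradient of $J_P$ vanishes at $(F_\phi,b)$. Hence $b_{\lambda_n}=b$. ■

## V Appendix: Divided Differences and Polynomials

**(A1)** For smooth $F$ and nodes in $[0,V]$, with repetitions allowed, the divided difference $F[u_0,\dots,u_m]$ equals $F^{(m)}(u)/m!$ for some $u\in[0,V]$. If $u_1,\dots,u_m$ are zeros of $F$, counted with multiplicity, then $F(u)=F[u_1,\dots,u_m,u]\prod_i(u-u_i)$.

**(A2)** The divided difference of order $m$ of $u^{m+i}$ is the complete symmetric polynomial of degree $i$ in the nodes. For fixed $i$, the complete and the elementary symmetric polynomials of degree $i$ in $m$ numbers from $[0,V]$ both differ from $(\sum u_j)^i/i!$ by $O(m^{i-1})$. If the mean of the numbers tends to $t$, both are therefore $m^i(t^i/i!+o(1))$.

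**(A3)** On $[0,V]$, a monic polynomial of degree $m$ has supremum norm at least $(V/4)^m$ (Chebyshev). By Markov's inequality, dividing a polynomial of degree at most $m$ by $u-u_0$, where $u_0\in[0,V]$ is one of its zeros, multiplies its norm by at most $2m^2/V$.

**(A4)** If $P$ is concentric, every polynomial $Q$ on $\mathbb R^d$ of degree at most $m$, where $m\ge1$, satisfies

$$\sup_X|Q|\le Cm^{2d(1+1/\tau)}\int_X\rho\,|Q|.$$

Indeed, Kellogg's inequality [17] gives $\|\nabla Q\|\le m^2R^{-1}\sup_X|Q|$ on $X$. So $|Q|\ge\frac12\sup_X|Q|$ on a set $S\subset X$ of volume at least $cm^{-2d}$. Hölder's inequality gives $\int_S\rho\ge\operatorname{vol}(S)^{1+1/\tau}\big(\int_X\rho^{-\tau}\big)^{-1/\tau}$.
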